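# The minimax threshold for variable selection under distortion measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a partial linear single index model with $p\ge n$ covariates in the linear part. These covariates and the response are multiplied by unknown positive functions of a $d$-dimensional confounder. We assume a centred Gaussian design with unknown, well-conditioned correlations, Gaussian errors of variance $\sigma^2$, a bounded link, a uniform confounder, and periodic distortions of Sobolev smoothness $s>0$. The coefficient vector has at most $k$ nonzero entries and norm at most $B\ge\sigma$, where $n^\kappa\le k\le n^{1-\kappa}/\log p$. We prove that the smallest selectable coefficient has minimax order $\tau\sqrt{\log p/n}$, with
$$\tau\asymp\sigma+B\min\{(k/n)^{s/d},\,n^{-s/(2s+d)}\}.$$
A polynomial-time procedure that uses the signs of the covariates as instruments attains this order. For independent covariates, a Lipschitz link and $s>d/2$, we also find the constant. The threshold for almost full recovery is $\tau\sqrt{2\log(p/k)/n}$, where $\tau$ solves an explicit equation. It is also the threshold for exact recovery when $\log n=o(\log p)$.

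**Keywords** Covariate adjustment · Distorting function · Instrumental variables · Minimax lower bound · Pinsker constant · Support recovery

## 1 Introduction

Covariate-adjusted regression (Şentürk and Müller 2005) describes measurements that have been rescaled by a confounder, such as body mass index. Zhang et al. (2013) extended it to the partial linear single index model
$$Y=X^\top\beta+g(Z^\top\theta)+\varepsilon,\qquad X\in\mathbb R^p,\ Z\in\mathbb R^q. \tag{1}$$
One observes $n$ independent copies of $(\tilde Y,\tilde X,Z,U)$, where
$$\tilde Y=\phi(U)Y,\qquad \tilde X_r=\psi_r(U)X_r,\quad r=1,\dots,p. \tag{2}$$
The confounder $U$ is independent of $(Y,X,Z)$, and the unknown distortions have mean one. Zhang et al. posed the problem of recovering $S=\{r:\beta_r\ne0\}$. They started from the varying coefficient form
$$\tilde Y=\tilde X^\top f(U)+\phi(U)\{g(Z^\top\theta)+\varepsilon\},\qquad f_r=\beta_r\phi/\psi_r, \tag{3}$$
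in which $f_r$ vanishes exactly when $\beta_r$ does, and studied selection consistency for fixed $p$ and fixed $\beta$.

The literature has two ways of removing distortions. The first fits the varying coefficient model (3), as in Şentürk and Müller (2005). The second estimates each distortion from the marginal behaviour of its variable and divides by it (Cui et al. 2009; Delaigle et al. 2016; Zhang, Yang and Li 2020). Calibration has been combined with penalized selection (Zhang 2019; Zhang, Lin and Feng 2020). To our knowledge, this literature contains no lower bound for selection and no optimality result for $p\ge n$.

Neighbouring results do not settle the question. Without distortions, the critical coefficient size is of order $\sigma\sqrt{\log p/n}$ (Wainwright 2009; Ndaoud and Tsybakov 2020). High-dimensional errors-in-variables methods typically require known error moments, and their noise level grows in proportion to $\|\beta\|$ (Loh and Wainwright 2012; Sørensen et al. 2015; Datta and Zou 2017). Minimax theory for sparse varying coefficient models (Klopp and Pensky 2015) concerns estimation, and those models lack the marginal information in (2).

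We determine how large a coefficient must be to be selected. There are two obstacles. A relevant covariate that is imperfectly calibrated leaves a residual, which makes its correlated neighbours look relevant. In addition, the errors made in $k$ estimated functions accumulate and can exceed the regression error. Under the Gaussian design and growth conditions of the abstract, stated precisely in Sect. A.1, our results are as follows.

1. The first obstacle costs nothing in order of magnitude, for any smoothness and any dimension of $U$. Positive distortions preserve signs, and signs give unbiased estimating equations (Theorem 1).
2. The second obstacle cannot be avoided. Every selector faces an effective noise level $\tau$, which stays positive as $\sigma\to0$ (Theorem 2). In order of magnitude, the varying coefficient approach is optimal for $k\lesssim n^{2s/(2s+d)}$ and marginal calibration is optimal for larger $k$.
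3. For independent covariates, a Lipschitz link and $s>d/2$, a procedure that combines both approaches attains the lower bound with its constant (Theorem 3).

Several ingredients are borrowed. Sign instruments go back to the grouping estimator of Wald (1940), and their sub-Gaussianity is due to Barber and Kolar (2018). We use the firm threshold of Gao and Bruce (1997) and the anchored gradients of Johnson and Zhang (2013). Screening followed by a test on residuals is the scheme of Ndaoud and Tsybakov (2020). The equation for $\tau$ combines the filter of Pinsker (1980) with a fixed point of the type found by Tse and Hanly (1999).

Section 2 treats correlated designs and gives the lower bound. Section 3 establishes the sharp threshold. Section 4 contains examples and limitations. The Appendix contains the conditions and all proofs.

## 2 Selection and main results

We write $\|\cdot\|$ for the Euclidean, operator or $L_2$ norm. Let $e_1,e_2,\dots$ be the nonconstant real Fourier basis on $[0,1]^d$, ordered by the length of the frequency $l_j\in\mathbb Z^d$, with each cosine next to its sine. For a scalar or vector function $a$ with coefficients $a_j$, put
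$$|a|_s^2=\sum_jw_j^2\|a_j\|^2,\qquad w_j=\|2\pi l_j\|^s.$$
Set $t=s/d$ and $\gamma=2t/(2t+1)$. Then $w_j\sim wj^t$, where $w=(2\pi)^s\mathrm{vol}_d^{-t}$ and $\mathrm{vol}_d$ is the volume of the unit ball.

Write $\tilde X_0=\tilde Y$, $\psi_0=\phi$ and $a_r=\log\psi_r$. We assume $|a_r|_s\le L$ and $\min_{r\in S}|\beta_r|\ge b$. The constant $K$ bounds the other fixed quantities in Sect. A.1. Define
$$\mathcal R(\omega)=PB^2\Big\{n\Big(2+\frac{B^2}{k\omega}\Big)\Big\}^{-\gamma},\qquad P=\frac t{t+1}\Big\{\frac{(t+1)(2t+1)L^2}{tw^2}\Big\}^{1/(2t+1)} .$$
Here $P$ is Pinsker's constant. The effective noise level $\tau$ is the unique positive solution of
$$\tau^2=\sigma^2+\mathcal R(\tau^2). \tag{4}$$
By Lemma 1,
$$\tau\asymp\sigma+B\min\{(k/n)^{s/d},\,n^{-s/(2s+d)}\}. \tag{5}$$

### 2.1 Algorithm for selection

Each sample mean below uses a fresh batch, whose size is of order $n$ unless stated otherwise. The letter $C$ denotes sufficiently large constants.

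#### 2.1.1 Instruments

Let $\varsigma_r=E(X_rZ)$ and $\Psi(\varsigma,z)=2\Phi\{\varsigma^\top z/(1-\|\varsigma\|^2)^{1/2}\}-1$. Then $\Psi(\varsigma_r,Z)=E(\operatorname{sgn}X_r\mid Z)$. Define
$$H_r=\sqrt{\pi/2}\,\{\operatorname{sgn}\tilde X_r-\Psi(\varsigma_r,Z)\}.$$
The vector $H$ does not depend on $U$. Gaussian integration by parts gives
$$E(H\mid Z)=0,\qquad E(H\tilde X^\top)=E(HX^\top)=\Sigma:=\operatorname{Cov}(X\mid Z). \tag{6}$$
Let $\hat H$ be $H$ with $\varsigma_r$ replaced by the sample mean $\hat\varsigma_r$ of $\tilde X_rZ$.

#### 2.1.2 Selection from a preliminary fit

The input is a function $\hat f$ with at most $k$ nonzero components, and a number $\nu\ge\sigma$ intended to bound $\|\hat f-f\|$.

**Step 1.** Let $\hat\varpi_r$ be the sample mean of $\sqrt{\pi/2}\,\hat f_r(U)|\tilde X_r|$.

**Step 2.** Given an anchor $x^0$ and a radius $\varrho$, put $\lambda=C(\nu+\varrho\sqrt{\log n})\sqrt{\log p/n}$ and
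$$R=\tilde Y-\tilde X^\top\{\hat f(U)+x^0-\hat\varpi\}.$$
Let $\hat\Gamma$ be the sample mean of $\hat H[R]$, where $[R]$ is $R$ clipped at $\pm\nu\sqrt{n/\log p}$. Iterate $\lceil C\log n\rceil$ times
$$x^{l+1}=\mathcal T\big[x^l+K^{-1}\{\hat\Gamma-\hat\Sigma_l(x^l-x^0)\}\big].$$
Here $\hat\Sigma_l$ is the mean of $\hat H\tilde X^\top$ over a batch of size of order $n/\log n$. The map $\mathcal T$ acts on each coordinate. It is zero for $|y|\le\lambda$, equals $y$ for $|y|\ge2K^2\lambda$, and is linear in between.

**Step 3.** Run Step 2 with $x^0=\hat\varpi$ and $\varrho=C\nu$. Run it again, anchored at the result, with $\varrho=\nu/\sqrt{\log n}$. Denote the final iterate by $x$ and the final threshold by $\lambda$. Return $\hat S=\{r:|x_r|>2\lambda\}$ and the set $T$ of the $k$ largest coordinates of $|x|$.

#### 2.1.3 Refitting

The *log-calibration* $\hat a_r$ with $J$ terms is $\sum_{j\le J}\hat a_{rj}e_j$, where $\hat a_{rj}$ is the sample covariance of $\log|\tilde X_r|$ and $e_j(U)$.

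Given $T$, fit $\tilde Y$ by $\tilde X^\top\hat f(U)$ using least squares, with $\hat f_r=0$ outside $T$.

- If $k\le n^\gamma$, each $\hat f_r$ is a piecewise polynomial of degree $\lfloor s\rfloor$ on about $n/(Ck)$ equal cubes.
- If $k>n^\gamma$, each $\hat f_r$ is a constant multiple of $\exp(\hat a_0-\hat a_r)$. Here the log-calibrations have $\lceil n^{1-\gamma}\rceil$ terms and are clipped at $\pm2K$.

The full algorithm has a confidence parameter $\Lambda\in[1,\log n]$. It starts from $\hat f=0$ and $\nu=CB$, and alternates selection with refitting. Each refit replaces $\nu$ by $C\Lambda(\tau+\nu\sqrt{k\log p/n})$. After $\lceil3t/\kappa\rceil+1$ refits it performs a final selection.

### 2.2 Asymptotic results

All statements are uniform over the stated parameter classes.

**Theorem 1** *Assume (A1)–(A3), with any $s>0$ and $d\ge1$. There is a constant $C$ such that the following hold.*

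*(a) If $b\ge C\Lambda\tau\sqrt{\log p/n}$, the algorithm gives $P(\hat S=S)\ge1-C\Lambda^{-2}-o(1)$.*

*(b) If $b\ge CB\sqrt{\log p/n}$, its first selection already gives $P(\hat S=S)\to1$. This selection does not use $U$, and the conclusion needs neither the smoothness of the distortions nor the uniformity of $U$.*

Define
$$b_*=\tau\sqrt{2\log(p/k)/n}.$$

**Theorem 2** *Assume (A1)–(A4), with any $s>0$ and $d\ge1$. For each $\eta\in(0,1)$ there is $c>0$ such that, if $b\le(1-\eta)b_*$,*
$$\liminf_{n\to\infty}\ \inf_{\hat S}\ \sup\ P\big(|\hat S\,\triangle\,S|\ge ck\big)\ge c .$$
*The infimum is over all selectors, and the supremum is over the parameter class.*

**Remark 1** Condition (A4) defines a subclass of (A1)–(A3), and $\log(p/k)\asymp\log p$ under (A3). Hence $\tau\sqrt{\log p/n}$ is the minimax order over the whole class (A1)–(A3). When $B\asymp\sigma$, Theorem 1(b) attains the undistorted order even if the confounder is never recorded.

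## 3 The sharp threshold

We now assume (A4) and $s>d/2$. For $\omega>0$ define
$$\begin{gathered}
N=n\Big(2+\frac{B^2}{k\omega}\Big),\qquad v_*=\frac{B^2}{2nk},\qquad \bar v=\frac{B^2}{kN}=\Big(\frac1{v_*}+\frac n\omega\Big)^{-1},\\
M^{2t+1}=\frac{(t+1)(2t+1)L^2N}{tw^2},\qquad h_j=\min\Big\{1,\frac{w_j}{wM^t}\Big\}.
\end{gathered} \tag{7}$$

### 3.1 Algorithm

Reserve $\lfloor n/\log n\rfloor$ observations for Steps 1–3, and split the rest into a fixed number $F$ of equal folds. Evaluate (4) and (7) at the number of observations in $F-1$ folds, with $\omega=(1+\eta')\tau^2$ for a small $\eta'>0$. Let $\mu$ be a sufficiently negative power of $\log n$, and let $D$ be an even integer nearest to $M\mu^{-1/t}$.

**Step 1 (screening).** Run the algorithm of Sect. 2.1 with $\Lambda=\log n$ and step size $1$ in place of $K^{-1}$. Keep its last input $(\hat f,\nu)$ and its last iterate $x$. Let $T$ be the support of $x$, enlarged to $k$ elements by simulated $N(0,1)$ covariates. Let $\hat\beta$ be the projection of $x$ on the ball of radius $B$. Let $\hat g(Z)$ be the regressogram of $\tilde Y-\tilde X^\top\hat f(U)$ on cubes of side $n^{-1/(q+2)}$, clipped at $\pm K\sigma$.

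**Step 2 (calibration).** Compute log-calibrations with $\lfloor n^{1-\gamma}/\log^2n\rfloor$ terms for $r\in T\cup\{0\}$, and with $\lfloor\log n\rfloor$ terms for the other $r$. Add constants so that $\int e^{\hat a_r}=1$, and divide $\tilde X_r$ by $e^{\hat a_r(U)}$. From now on $\tilde X_r,\psi_r,a_r,f,\hat f$ refer to the calibrated data, and $f,\hat f$ are restricted to $T$.

**Step 3 (common components).** Let $\hat u=\hat\beta/\|\hat\beta\|$, or any unit vector if $\hat\beta=0$, and put $\Pi=I_k-\hat u\hat u^\top$. Let $\mathcal L$ be spanned by the constant $\mathbb R^k$-valued functions and by $\hat ue_1,\dots,\hat ue_D$. Denote this orthonormal basis by $\{\varphi_l\}$, and put
$$f^0=\sum_l\varphi_l\Big[\langle\hat f,\varphi_l\rangle+\text{mean of }\{\tilde Y-\tilde X_T^\top\hat f(U)\}\tilde X_T^\top\varphi_l(U)\Big].$$

**Step 4 (combined fit).** Do the following for each fold, using only the other folds.

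Divide $[0,1]^d$ into $\lceil n^{1/(2d)}\rceil^d$ equal cubes. Let $n_1$ be $1-1/\log n$ times the expected count in a cube, rounded down. On each cube, let $\check a_r$ be half the logarithm of the mean of $\tilde X_r^2$ over the first $n_1$ observations in that cube. For $j\le D$, define vectors in $\mathbb R^k$ by
$$z_j=-\Pi(\hat\beta\circ\langle\check a,e_j\rangle),\qquad \vartheta_j^\circ=1\{h_j<\mu\}\,\Pi\langle\hat f,e_j\rangle,$$
where $\circ$ is the entrywise product. Let $\tilde h_j$ be $h_j$ clipped to $[\mu,1-\mu^{1+1/t}]$, and put
$$\Omega_j=\frac{\tilde h_j}{\bar v(1-\tilde h_j)},\qquad \frac1{v_j}=\Omega_j+\frac1{v_*},\qquad \sigma_1^2=\omega-k\bar v\sum_{j\le D}(1-\tilde h_j).$$
Let $\Omega$ and $V$ be diagonal, with entries $\Omega_j$ and $v_j$ at position $(r,j)$. Let $\tilde A$ have rows $\tilde X_{iT}\otimes(e_j(U_i))_{j\le D}$, and let $y_i=\tilde Y_i-\hat g(Z_i)-\tilde X_{iT}^\top f^0(U_i)$. Compute
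$$\hat\vartheta=\tilde G\big(\Omega\vartheta^\circ+z/v_*+\tilde A^\top y/\sigma_1^2\big),\qquad \tilde G=(V^{-1}+\tilde A^\top\tilde A/\sigma_1^2)^{-1}.$$
On the held-out fold, form the residuals $\hat\varepsilon_i=y_i-\tilde X_{iT}^\top\sum_j\hat\vartheta_je_j(U_i)$.

**Step 5 (testing).** For $r\notin T$, let $\check\beta_r$ be the mean of $\tilde X_{ir}\hat\varepsilon_i$ over all folds. Select the original covariates in $T$, together with those for which $|\check\beta_r|>(1+\eta')\sqrt{2\omega\log(p/k)/n}$.

### 3.2 Theoretical properties

**Theorem 3** *Assume (A1)–(A4) and $s>d/2$. Let $b\ge(1+\eta)b_*$ for a fixed $\eta>0$. If $\eta'$ is small enough and $F$ is large enough, the selector of Sect. 3.1 satisfies $|\hat S\triangle S|=o_P(k)$. If also $\log n=o(\log p)$, then $P(\hat S=S)\to1$.*

**Remark 2** Theorems 2 and 3 identify $b_*$ as the exact threshold. The two terms in $N$ correspond to the two approaches in the literature. The term $2n$ is the Fisher information that a Gaussian covariate carries about its own log-scale. The term $nB^2/(k\tau^2)$ is the information supplied by the regression (3). Its noise variance is $\tau^2$ because the errors in all the other distortions act as noise.

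## 4 Examples and limitations

By Lemma 1, $\tau/\sigma\to1$ if and only if the second term in (5) is $o(\sigma)$.

Suppose the coefficients are comparable to the noise, with $B^2=k\sigma^2$. Then distortion is asymptotically free exactly when $k=o(n^\gamma)$. For a scalar confounder and $s=2$, this means $k=o(n^{4/5})$. When $k/n^\gamma\to\infty$, equation (4) gives $\tau^2\sim Pk\sigma^2(2n)^{-\gamma}$.

Suppose instead that $k=o(n^\gamma)$ and $\sigma=o\{B(k/n)^{s/d}\}$. Then $\tau^2\sim P^{2t+1}B^2(k/n)^{2s/d}$. Reducing the regression error further does not lower the threshold.

The centred Gaussian design is a real restriction, because centring does not commute with distortion. The procedures are tuned with $k,B,\sigma,s,L,K$, and we do not prove adaptivity. The exact constant remains open for correlated designs, for $s\le d/2$, and for exact recovery when $p$ is polynomial in $n$. Theorems 1 and 2 give the order in all three cases.

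## A Appendix

### A.1 Conditions

The quantities $d,q,s,L>0$, $K\ge1$ and $\kappa\in(0,1/2)$ are fixed. All others may depend on $n$.

**(A1)** The vector $(X,Z)$ is centred Gaussian, with $\operatorname{Var}X_r=1$ and $\operatorname{Cov}Z=I_q$. Its covariance matrix has eigenvalues in $[1/K,K]$. The error is $N(0,\sigma^2)$, and $U$ is uniform on $[0,1]^d$. The variables $(X,Z)$, $\varepsilon$ and $U$ are independent. Moreover, $\|\theta\|=1$, and $g$ is measurable with $|g|\le K\sigma$.

**(A2)** For $0\le r\le p$, we have $E\psi_r(U)=1$, $\|a_r\|_\infty\le K$ and $|a_r|_s\le L$.

**(A3)** We have $|S|\le k$, $\|\beta\|\le B$ and $\min_{r\in S}|\beta_r|\ge b$. Also $B\ge\sigma>0$, $p\ge n$, $k\ge n^\kappa$ and $k\log p\le n^{1-\kappa}$.

**(A4)** The covariance matrix of $(X,Z)$ is the identity, and $g$ is $K\sigma$-Lipschitz.

### A.2 Technical lemmas

The positive constants $c,C$ may change from line to line. "W.h.p." means with probability tending to one. We write $x\prec y$ if $x\le y\log^Cn$, w.h.p. when $x$ is random. We use standard sub-Gaussian concentration (Vershynin 2018) and the matrix Chernoff and Bernstein inequalities (Tropp 2012).

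We also use the product inequality $\|aa'\|_{H^s}\le C(\|a\|_\infty\|a'\|_{H^s}+\|a'\|_\infty\|a\|_{H^s})$ (Kato and Ponce 1988). Applied to power series, it gives $|f|_s\le CB$. For small $\|a\|_\infty$ it also gives
$$\|e^a-1-a\|_{H^s}+\|\log(1+a)-a\|_{H^s}\le C\|a\|_\infty\|a\|_{H^s}. \tag{8}$$

The variable $Y/(\sigma+\|\beta\|)$ has a bounded density and a bounded second moment. Hence $\log|Y|$, like $\log|X_r|$, has bounded sub-exponential norm after centring. Each coefficient $\hat a_{rj}$ from a batch of size $n$ therefore has mean squared error $O(1/n)$. Its error is at most $C\sqrt{u/n}$ with probability at least $1-Ce^{-u}$, for $1\le u\le n$.

**Lemma 1** *(a) Relation (5) holds, and $\tau/\sigma\to1$ if and only if its second term is $o(\sigma)$. Multiplying $n,k,B,L$ by factors in $[1/u,u]$ changes $\tau$ by a factor of at most $u^C$.*

*(b) If $\omega\asymp\tau^2$, then $n\bar v\le\omega$, $kM\bar v\asymp B^2M^{-2t}\asymp\mathcal R(\omega)\le C\tau^2$, and $n^c\le M\le n^{1-c}$. Moreover,*
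$$k\bar v\sum_j(1-h_j)\sim\mathcal R(\omega),\qquad k\bar v\sum_jh_j(1-h_j)\sim\frac{B^2L^2}{(wM^t)^2}. \tag{9}$$

*Proof* The function $\mathcal R$ is increasing, and
$$\mathcal R(u\omega)\le u^\gamma\mathcal R(\omega)\qquad(u\ge1). \tag{10}$$
Thus (4) has a unique solution. Multiplying $\mathcal R$ by at most $u$ multiplies $\tau^2$ by at most $u^{2t+1}$.

Let $\tau_0>0$ solve $\tau_0^2=\mathcal R(\tau_0^2)$. Direct substitution shows that $\tau_0$ has the order of the second term in (5). By (10),
$$\tau_0^2\le\tau^2-\sigma^2\le\tau^{2\gamma}\tau_0^{2-2\gamma}\le\gamma\tau^2+(1-\gamma)\tau_0^2,$$
which proves (a).

The first orders in (b) follow from (7). They give $cn\le M^{2t+1}\le C(n+nM^{2t}/k)$, and hence the bounds on $M$. The two sums in (9) are asymptotic to $Mt/(t+1)$ and $Mt/\{(t+1)(2t+1)\}$. ∎

In the next two lemmas, $\mathcal J$ is a set of $m\le n^{1-c}$ indices consisting of complete cosine–sine pairs. We put $e(u)=(e_j(u))_{j\in\mathcal J}$, so that $\|e(u)\|^2=m$.

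**Lemma 2** *Let $A$ have $n$ independent rows $A_i=X_i\otimes e(U_i)$, where $X_i\sim N(0,I_k)$ is independent of $U_i$ and $k\ge n^c$. Let $V$ be diagonal with entry $v_j$ at $(r,j)$, equal within pairs. Suppose that*
$$v_j/\bar v,\quad \bar v/v_j,\quad (n+km)\bar v,\quad \sigma_1^2,\quad \sigma_1^{-2}\ \prec\ 1 .$$
*Put $G=(V^{-1}+A^\top A/\sigma_1^2)^{-1}$, and let $\omega$ solve*
$$\omega=\sigma_1^2+k\sum_j\bar G_j,\qquad \bar G_j=(1/v_j+n/\omega)^{-1}. \tag{11}$$

*(a) We have $n^{-1}\operatorname{tr}(\sigma_1^2I+AVA^\top)^{-1}=1/\omega+O_P(n^{-c})$.*

*(b) There is $\chi\in[1,\omega/\sigma_1^2]$ with the following property. Let $x$ be fixed with $\|x\|\prec1$, and let $\varepsilon\sim N(0,\sigma^2I_n)$ be independent of $A$, with $\sigma\le\sigma_1$. Then $\Delta=GV^{-1}x-GA^\top\varepsilon/\sigma_1^2$ satisfies*
$$\sigma_1^2+\|\Delta\|^2\le\omega+\chi\sum_{r,j}\frac{\bar G_j^2}{v_j^2}(x_{rj}^2-v_j)+O_P(n^{-c}).$$

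*Proof* Let $G_i$ be $G$ with row $i$ deleted, and let $Q_i=A_i^\top G_iA_i$. The design is invariant in law under sign changes and permutations of the $k$ covariates, and under translations of $U$. Hence $EG$, $EG_i$ and $EG^2$ are diagonal. Their entries depend only on $j$ and are equal within pairs.

We first show that $Q_i$ concentrates. Given $G_i$ and $U_i=u$, it is a Gaussian quadratic form whose $k\times k$ matrix has norm at most $m\|V\|\prec1/k$. Its conditional variance is therefore $\prec1/k$. Its conditional mean is $\operatorname{tr}(G_iP_u)$, where $P_u=I_k\otimes e(u)e(u)^\top$. This has expectation $E\operatorname{tr}G_i$ for every $u$.

Deleting a second row $l$ changes $\operatorname{tr}(G_iP_u)$ by at most $A_l^\top\Theta A_l/\sigma_1^2$, where $\Theta=G_{il}P_uG_{il}$ is independent of $A_l$. Since $E(\|X_l\|^2A_lA_l^\top)=(k+2)I$,
$$E\{(A_l^\top\Theta A_l)^2\mid\Theta\}\le m(k+2)\|\Theta\|\operatorname{tr}\Theta\prec k^2m^3\bar v^4\prec1/(nk).$$
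The Efron–Stein inequality now gives
$$E(\sigma_1^2+Q_i-\omega')^2\prec1/k,\qquad \omega':=\sigma_1^2+E\operatorname{tr}G_1. \tag{12}$$

The Sherman–Morrison formula gives $I=GV^{-1}+\sum_iG_iA_iA_i^\top/(\sigma_1^2+Q_i)$. Let $\Pi_j$ project on the $k$ coordinates with index $j$. Then
$$E(A_1^\top\Pi_jG_1A_1)^2\le2(k+2)E\operatorname{tr}(\Pi_jG_1^2)\prec k^2\bar v^2,\qquad 0\preceq E(G_1-G)\preceq EG_1^2/\sigma_1^2 .$$
Multiply the Sherman–Morrison identity by $\Pi_j/k$, take expected traces, and use (12). This yields
$$1=(EG)_{jj}(1/v_j+n/\omega')+O(n^{-c}).$$
Summing shows that $\omega'$ satisfies (11) up to $O(n^{-c})$. The right side of (11) divided by $\omega$ is the sum of $\sigma_1^2/\omega$ and a decreasing function. Therefore
$$\omega'=\omega+O(n^{-c}),\qquad (EG)_{jj}=\bar G_j\{1+O(n^{-c})\}. \tag{13}$$
The $i$th diagonal entry of the inverse in (a) is $1/(\sigma_1^2+Q_i)$. This proves (a).

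For (b), apply (13) also with $V^{-1}+yI$ in place of $V^{-1}$. Here $y=n^{-c/2}/\bar v$, with $c$ from (13). Denote the resulting quantities by $G^+,\bar G_j^+,\omega^+$, so that $\omega^+\le\omega$. Define $\chi\ge1$ by $\chi y=y+n/\omega^+-n/\omega$. Then $\bar G_j-\bar G_j^+=\chi y\bar G_j\bar G_j^+$. Subtracting the two equations (11), and using $n\bar G_j^+\le\omega^+$, gives
$$\chi=1+\frac{\chi nk}{\omega\omega^+}\sum_j\bar G_j\bar G_j^+\le1+\chi\frac{\omega-\sigma_1^2}{\omega}.$$
Hence $\chi\le\omega/\sigma_1^2$. Since $\|(G-G^+)/y-G^2\|\le y\|V\|^3$, we obtain $(EG^2)_{jj}=\chi\bar G_j^2\{1+O(n^{-c})\}$. Also
$$E\|\Delta\|^2\le\sum_{r,j}(EG^2)_{jj}x_{rj}^2/v_j^2+E\operatorname{tr}(G-GV^{-1}G).$$
This proves (b) in expectation.

It remains to bound the variance. Let $\Delta_i$ be $\Delta$ with observation $i$ deleted. Then $E\|\Delta_i\|^4\prec1$ and
$$\Delta-\Delta_i=-G_iA_i(A_i^\top\Delta_i+\varepsilon_i)/(\sigma_1^2+Q_i).$$
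For a fixed vector $v$ we have $E(A_i^\top v)^4\le3m\|v\|^4$. Moreover, $\|G_iA_i\|^2\prec m\bar v^2\|X_i\|^2$. It follows that
$$E(\|\Delta\|^2-\|\Delta_i\|^2)^2\prec m\bar v^2+m(km\bar v^2)^2\prec m/n^2 .$$
By the Efron–Stein inequality, $\operatorname{Var}\|\Delta\|^2\prec m/n$. ∎

**Lemma 3** *Let $(\xi_{ir})$ be an $n\times k$ array whose signs are independent and symmetric, given the $U_i$ and all $|\xi_{ir}|$. Let $A_\xi$ have rows $\xi_i\otimes e(U_i)$, and let $\xi_*=\max|\xi_{ir}|$. W.h.p. all eigenvalues of $A_\xi A_\xi^\top$ lie between*
$$\tfrac m2\min_i\|\xi_i\|^2-C\xi_*^2n\log n\quad\text{and}\quad 2m\max_i\|\xi_i\|^2+C\xi_*^2n\log n .$$

*Proof* Let $\mathcal K=(e(U_i)^\top e(U_{i'}))_{i,i'}$. The matrix Chernoff inequality gives $\|\mathcal K\|\le2n$ w.h.p. We have $A_\xi A_\xi^\top=\sum_r\operatorname{diag}(\xi_{\cdot r})\mathcal K\operatorname{diag}(\xi_{\cdot r})$. Conditionally, these summands are independent and positive semidefinite, with norms at most $2n\xi_*^2$. Their means add up to $m\operatorname{diag}(\|\xi_i\|^2)$. Apply the same inequality again. ∎

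### A.3 Proof of Theorem 1

We condition on all earlier batches throughout.

**Step 1.1 The instruments.** Write $X=K^{-1/2}\xi+X'$, with $\xi$ standard Gaussian and independent of the Gaussian vector $X'$. Given $X'$, the signs of $X$ are independent. The conditional mean of $v^\top\operatorname{sgn}X$ is a centred, $C\|v\|$-Lipschitz function of $X'$. Hence $v^\top H$ has sub-Gaussian norm at most $C\|v\|$.

W.h.p., $\max_r\|\hat\varsigma_r-\varsigma_r\|\le C\sqrt{\log p/n}$, and we have $\|\varsigma_r\|^2\le1-1/K$. For a $k$-sparse unit vector $v$, it follows that $|v^\top(\hat H-H)|\le C\sqrt{k\log p/n}\,\|Z\|$. So $v^\top\hat H$ also has bounded sub-Gaussian norm.

Let $\zeta(Z)$ be one of $g(Z^\top\theta)/\sigma,Z_1,\dots,Z_q$. The function $\varsigma\mapsto E\{\Psi(\varsigma,Z)\zeta(Z)\}$ has bounded first and second derivatives near each $\varsigma_r$. Expand it at these points and sum with weights $v_r$. The linear term is a mean of centred variables with bounded sub-exponential norm. The remainder is $O(\sqrt k\log p/n)$. Thus, simultaneously for any fixed collection of at most $p^2$ such vectors $v$, w.h.p.
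$$|E\{v^\top(\hat H-H)\zeta(Z)\}|\le C\sqrt{\log p/n}. \tag{14}$$

**Step 1.2 The target.** Suppose $\|\hat f-f\|\le\nu$, and put $\lambda_0=\nu\sqrt{\log p/n}$. Define
$$\varpi_r=E\{\hat f_r(U)\psi_r(U)\},\qquad \bar\beta=\beta+\hat\varpi-\varpi,\qquad \beta^*=\bar\beta_S,$$
where $\bar\beta_S$ is extended by zero outside $S$. The estimator $\hat\varpi_r$ is unbiased for $\varpi_r$. Its variance is at most $C\|\hat f_r\|^2/n\le C(\beta_r^2+\|\hat f_r-f_r\|^2)/n$. By Chebyshev's inequality and a union bound, with probability $1-O(k/n+1/\log p)$,
$$\|\bar\beta-\beta^*\|\le\lambda_0,\qquad |\beta_r^*-\beta_r|\le|\beta_r|/2+\lambda_0\quad(r\in S). \tag{15}$$
Also $\|\varpi-\beta\|\le C\nu$, so that $\|\hat\varpi-\beta^*\|\le C\nu$.

Consider a run of Step 2 with $\|x^0-\beta^*\|\le\varrho\le C\nu$. By (3) and (6), $E(HR)=\Sigma(\bar\beta-x^0)$. The function $E(R\mid Z)$ is a combination of the functions $\zeta$ in (14), with coefficients $O(\nu)$.

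Given $U$, the sub-Gaussian norm of $R$ is at most $C\{\nu+\|f(U)-\hat f(U)\|\}$. Hence $E(|v^\top\hat H|^lR^2)\le C^ll^{l/2}\nu^2$ for all $l\ge1$. With $l=1$, this bounds the clipping bias by $C\lambda_0$. With $l\ge2$, it verifies Bernstein's moment condition for $v^\top\hat H[R]$.

Combining these facts with (14) and (15) gives, w.h.p. for all $v$ in the collection and all $l$,
$$\begin{aligned}
|v^\top\{\hat\Gamma-\Sigma(\beta^*-x^0)\}|&\le C\lambda_0,\\
|v^\top(\hat\Sigma_l-\Sigma)(x^l-x^0)|&\le C\|x^l-x^0\|\sqrt{\log n\log p/n}.
\end{aligned} \tag{16}$$
The second line uses the independence of $x^l$ and the batch defining $\hat\Sigma_l$.

**Step 1.3 The iteration.** Put $W=I-\Sigma/K$, so that $\|W\|\le\rho=1-K^{-2}$. The update can be written as
$$x^{l+1}=\mathcal T\{\beta^*+W(x^l-\beta^*)+\xi_l\},$$
where $K\xi_l$ is the difference of the two error vectors in (16). Let $P_S$ be the coordinate projection on $S$, and define $o^0=0$ and $o^{l+1}=WP_So^l+\xi_l$.

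Each coordinate of $o^{l+1}$ has the form $\sum_{i\le l}v_i^\top\xi_i$, with deterministic $k$-sparse vectors satisfying $\|v_i\|\le\rho^{l-i}$. We use their normalizations as the collection in (16). Then
$$\|o^{l+1}\|_\infty\le C\big(\nu+\sqrt{\log n}\,\max_{i\le l}\|x^i-x^0\|\big)\sqrt{\log p/n}. \tag{17}$$

Put $\Delta^l=x^l-\beta^*-P_So^l$, so that $x^{l+1}=\mathcal T(\beta^*+o^{l+1}+W\Delta^l)$. Suppose $\|o^{l+1}\|_\infty\le\lambda$. Then $\mathcal T(\beta^*+o^{l+1})$ vanishes outside $S$. On $S$, it differs from $\beta^*+o^{l+1}$ by at most $\lambda$ in each coordinate.

The Lipschitz constant of $\mathcal T$ is $2K^2/(2K^2-1)$, and its product with $\rho$ is a number $\rho_1<1$. Therefore
$$\|\Delta^{l+1}\|\le\rho_1\|\Delta^l\|+\sqrt k\lambda. \tag{18}$$
The last term is absent if $\min_S|\beta_r^*|\ge(2K^2+1)\lambda$.

As long as (18) holds, $\|x^l-x^0\|\le2\varrho+C\sqrt k\lambda$. Since $k\log n\log p/n\to0$, inequality (17) then gives $\|o^{l+1}\|_\infty\le\lambda$. By induction, (18) holds at every iteration.

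The first run thus ends within $C\sqrt{k\log n}\,\lambda_0\le\nu/\sqrt{\log n}$ of $\beta^*$. This justifies the radius of the second run, in which $\lambda\asymp\lambda_0$. Keeping the $k$ largest coordinates at most doubles the distance to a $k$-sparse vector. Using (15), we conclude that w.h.p.
$$\|x-\beta^*\|+\|\beta_{T^c}\|\le C\nu\sqrt{k\log p/n}. \tag{19}$$

If $b\ge C\lambda_0$, then (15) removes the last term in (18) for the second run. In that case $\|x-\beta^*\|_\infty\le2\lambda$ and $\hat S=S$.

So far we have used only that the distortions have mean one and lie in $[e^{-K},e^K]$. Taking $\hat f=0$ and $\nu=CB$ proves part (b).

**Step 1.4 The refit.** Let $\mathcal F$ be either linear space in Sect. 2.1.3. W.h.p., the sample mean of $\{\tilde X^\top f'(U)\}^2$ is at least $c\|f'\|^2$ for all $f'\in\mathcal F$. Indeed, on each cube the features are sub-Gaussian, have dimension $O(k)$, and have second moment matrix bounded below. Each cube contains at least a large multiple of $k$ observations w.h.p., and the failure probability per cube is $e^{-ck}$. For the second space the same argument applies with a single cube.

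For $f^*\in\mathcal F$ independent of the batch, the projection property of least squares gives
$$\|\hat f-f^*\|^2\le C\times\text{mean of }\{\tilde Y-\tilde X^\top f^*(U)\}^2.$$
The expectation of the right side is at most $C(\sigma^2+\|f-f^*\|^2)$.

In the first space, $|f|_s\le CB$ provides $f^*$ with $\|f_T-f^*\|\le CB(k/n)^t$. In the second, take $f_r^*=\beta_r\exp\{\int(a_0-a_r)+\hat a_0-\hat a_r\}$, for which $E\|f_T-f^*\|^2\le CB^2n^{-\gamma}$. By (5) and Markov's inequality,
$$\|\hat f-f\|\le C\Lambda(\tau+\|\beta_{T^c}\|)$$
with probability at least $1-\Lambda^{-2}-o(1)$.

Together with (19), this shows that the updated $\nu$ is a valid bound. Each update multiplies the old $\nu$ by at most $n^{-\kappa/3}$ and adds $C\Lambda\tau$. Since $\tau\ge cBn^{-t}$, the final value satisfies $\nu\le C\Lambda\tau$. Step 1.3 now proves part (a). ∎

### A.4 Proof of Theorem 2

Take $\phi=1$ and $g=0$. We first construct a prior on $k$ strong covariates and their distortions. Let $Y^\circ\in\mathbb R^n$ be the response generated by these covariates and the error. Let $\mathcal D$ consist of their distorted values and the $U_i$. Write $\mathcal I(\cdot\mid\mathcal D)$ for the Fisher information matrix of a conditional density with respect to translation.

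For any fixed small $\eta'>0$, we shall arrange that
$$\operatorname{tr}\mathcal I(Y^\circ\mid\mathcal D)\le\frac{n}{(1-2\eta')\tau^2}\quad\text{w.h.p.} \tag{20}$$
W.h.p., the coefficients will be $(1+o(1))B/\sqrt k$ and the distortions will satisfy (A2) with $L+o(1)$.

If $\tau^2\le(1+\eta')\sigma^2$, use no distortions. Otherwise rescale so that $\tau=1$, and put $\omega=1-\eta'$. Then $\mathcal R(\omega)\ge c$, and Lemma 1 gives $kM\bar v\asymp1$ and $kM\ge cn$.

**Step 2.1 The prior.** Put $\mu=1/\log n$, and let $D$ be an even integer nearest to $M\log^4n$. Define
$$v_j^0=\begin{cases}\bar v(1-h_j)/h_j,&j\in\mathcal J_1=\{j:\mu\le h_j\le1-\mu\},\\ \mu\bar v(M/D)^{2t+1},&j\in\mathcal J_2=\{j\le D:h_j=1\}.\end{cases}$$
Draw independent $\vartheta_{rj}\sim N(0,v_j^0)$. Put $\beta_0=B/\sqrt k$ and $\alpha_r=\beta_0^{-1}\sum_j\vartheta_{rj}e_j$.

By (9), $E|\alpha_r|_s^2\to L^2$, and the contribution of $\mathcal J_2$ is $O(\mu)$. The variance of $\alpha_r(u)$ is $\prec M/N\le n^{-c}$. Gaussian and chi-square tail bounds, applied on a polynomially fine grid for the supremum, give w.h.p.
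$$\max_r\|\alpha_r\|_\infty\le n^{-c},\qquad \max_r|\alpha_r|_s\le L+o(1). \tag{21}$$

Let $\ell$ be a smooth bounded function with bounded derivatives that equals $\log(1+x)$ for $|x|\le1/2$. For every value of $\vartheta$, define
$$a_r=-\ell(\alpha_r)-\log\!\int e^{-\ell(\alpha_r)},\qquad \tilde X_{ir}=e^{a_r(U_i)}X_{ir},$$
$$Y_i^\circ=\beta_0\sum_r\{1+\alpha_r(U_i)\}\tilde X_{ir}+\varepsilon_i .$$
On the event (21), this is model (1)–(2) with $\beta_r=\beta_0/\int(1+\alpha_r)^{-1}$. By (8), $|a_r|_s\le L+o(1)$ on this event.

Given $\mathcal D$, the vector $Y^\circ$ is a known shift of $\tilde A\vartheta+\varepsilon$, where $\tilde A$ has rows $\tilde X_i\otimes e(U_i)$.

**Step 2.2 Information in the covariates.** The conditional density of $\vartheta$ is Gaussian times a smooth positive factor with bounded logarithmic derivatives. Its Fisher information is therefore the conditional expectation of the Hessian of its negative logarithm.

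With respect to the coefficients of $\alpha_r$, the likelihood of column $r$ contributes the Hessian
$$\mathcal H_r=\sum_i\{2X_{ir}^2\,\nabla a_r(U_i)\nabla a_r(U_i)^\top+(1-X_{ir}^2)\nabla^2a_r(U_i)\}.$$
Here $\nabla a_r=-\ell'(\alpha_r)e+\int\ell'(\alpha_r)\psi_re$. The matrix $\nabla^2a_r+\ell''(\alpha_r)ee^\top$ is constant in $u$ and has bounded norm.

Since $\int e=0$, we have $E(\mathcal H_r\mid\vartheta)\preceq(2+o(1))nI$ on the event (21). We always have $\|E(\mathcal H_r\mid\vartheta)\|\le Cn$. Given $\vartheta$, the summands are independent, with sub-exponential scale $O(D)$ and matrix variance $O(D)$. The matrix Bernstein inequality gives
$$E\max_r\|\mathcal H_r-E(\mathcal H_r\mid\vartheta)\|\le C(\sqrt{nD\log n}+D\log n)=o(n).$$
By Markov's inequality, there is a deterministic sequence $\delta_n\to0$ such that w.h.p.
$$\mathcal I(\vartheta\mid\mathcal D)\preceq V^{-1},\qquad 1/v_j=1/v_j^0+(1+\delta_n)/v_* .$$

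**Step 2.3 Information in the response.** For a matrix $Q$ of full row rank, $\mathcal I(Q\xi)\preceq\{Q\mathcal I(\xi)^{-1}Q^\top\}^{-1}$ (Zamir 1998). Applying this to $\xi=(\vartheta,\varepsilon)$ gives, w.h.p.,
$$\mathcal I(Y^\circ\mid\mathcal D)\preceq(\sigma^2I+\tilde AV\tilde A^\top)^{-1}.$$

Split $\tilde A$ and $V$ according to $\mathcal J_1$ and $\mathcal J_2$. Since $kD\ge cn\log^4n$, Lemma 3 gives $\tilde A_2\tilde A_2^\top\succeq ckD\,I$ w.h.p. Consequently,
$$\sigma^2I+\tilde A_2V_2\tilde A_2^\top\succeq\sigma_1^2I,\qquad \sigma_1^2:=\sigma^2+c\mu(M/D)^{2t}.$$
Thus $\sigma_1^{-2}\prec1$, however small $\sigma$ is. This is the purpose of $\mathcal J_2$.

Let $A_1$ be the undistorted version of $\tilde A_1$. Replacing $\tilde A_1$ by $A_1$ changes $\operatorname{tr}(\sigma_1^2I+\tilde A_1V_1\tilde A_1^\top)^{-1}$ by at most
$$\sigma_1^{-4}\|(\tilde A_1-A_1)V_1^{1/2}\|_F\,\big(\|\tilde A_1V_1^{1/2}\|_F+\|A_1V_1^{1/2}\|_F\big).$$
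By (21), this is at most $n^{1-c}$ w.h.p. Lemma 2(a) now bounds the trace in (20) by $n\{1+o_P(1)\}/\omega_1$, where $\omega_1$ solves (11) for $\mathcal J_1$.

For $j\in\mathcal J_1$ we have $(1/v_j+n/\omega)^{-1}=(1+o(1))\bar v(1-h_j)$. By (9) and (10), the right side of (11) evaluated at $\omega$ is at least
$$\sigma^2+(1-o(1))\mathcal R(\omega)\ge(1-o(1))(1-\eta')^\gamma>\omega .$$
Hence $\omega_1>\omega$, and (20) follows.

**Step 2.4 Weak covariates.** Put $k_1=\lfloor\eta'k\rfloor$. Apply the construction with $k-k_1$, $(1-\eta')B$ and $(1-\eta')L$ in place of $k$, $B$ and $L$. By Lemma 1(a), this changes $\tau$ by a factor $1+O(\eta')$.

Among the remaining covariates, form $k_1$ disjoint blocks of size $p_1=\lfloor(p-k)/k_1\rfloor$. In each block, give coefficient $b$ to one uniformly chosen covariate. Leave all these covariates undistorted. Since $kb^2=o(B^2)$, the resulting parameters belong to the class w.h.p.

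Fix a block and reveal the choices in all other blocks. Condition on a value of $\mathcal D$ satisfying (20). Let $h$ denote differential entropy, and let $\xi\sim N(0,I_n)$ be independent of $Y^\circ$. The mutual information between the remaining choice and the data is at most
$$h(Y^\circ+b\xi)-h(Y^\circ)\le\tfrac12b^2\operatorname{tr}\mathcal I(Y^\circ\mid\mathcal D).$$
The inequality follows from de Bruijn's identity, because convolution decreases Fisher information (Cover and Thomas 2006).

We have $\log p_1\sim\log(p/k)$. For $\eta'$ small in terms of $\eta$, the last bound is therefore at most $(1-\eta)\log p_1$. By Fano's inequality, any selector makes an error in this block with probability at least $\eta-o(1)$.

The number of blocks containing an error is at most $k_1$ and has mean at least $(\eta-o(1))k_1$. It thus exceeds $\eta k_1/2$ with probability at least $\eta/2-o(1)$. Discarding the prior event on which the parameters leave the class costs $o(1)$. ∎

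### A.5 Proof of Theorem 3

By Lemma 1(a), using $F-1$ folds changes $\tau$ by a factor $1+O(1/F)+o(1)$. In Steps 3.1–3.4, $n$ and $\tau$ refer to the training sample, and we rescale so that $\tau=1$. Put $\delta=n^{-\gamma/2}$.

**Step 3.1 Preliminary estimates.** The proof of Theorem 1 applies to the reserved sample and gives $\|\hat f-f\|\le C\nu$ with $\nu\prec1$. We choose $\mu$ so that $\mu\nu\to0$.

With $\Sigma=I$ and step size one, we have $W=0$ in Step 1.3. Hence the support of $x$ lies in $S$ w.h.p. By (19) and $\|\hat\varpi-\varpi\|\prec B/\sqrt n$,
$$\|\beta_{T^c}\|\le n^{-c},\qquad \|\hat\beta-\beta_T\|\le n^{-c}B. \tag{22}$$

The residual used for $\hat g$ has conditional mean $g(Z^\top\theta)$ and conditional variance $O(\nu^2)$. The standard regressogram bound (Györfi et al. 2002, Sect. 4.3), applied on $\|Z\|_\infty\le\log n$, gives an $L_2$ error of at most $n^{-c}$ w.h.p.

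For $r\in T\cup\{0\}$, all estimated calibration coefficients have error $O(\log n/\sqrt n)$ w.h.p. Let $J$ be their number. Then $J^{2t+1}\log^2n/n\to0$. Because $t>1/2$, we also have $J\log n/\sqrt n+J^{1/2-t}\le n^{-c}$. After calibration, therefore,
$$\|a_r\|_\infty\le n^{-c},\qquad \|a_r\|\prec\delta,\qquad |a_r|_s\le L+o(1). \tag{23}$$
For the other covariates, the coefficient errors are at most $C\sqrt{\log p\log n/n}$. Hence $\max_r\|a_r\|_\infty=o(1)$.

Write $a=(a_r)_{r\in T}$. By (8), (22) and (23),
$$f=\beta_T+\hat\beta a_0-\hat\beta\circ a+f^\sharp,\qquad \|f^\sharp\|\le n^{-c}B\delta,\qquad |f^\sharp|_s\le n^{-c}B. \tag{24}$$
Let $\vartheta_j=\Pi\langle f,e_j\rangle$ for $j\le D$, and identify $\vartheta$ with $\sum_j\vartheta_je_j$. The projection $\Pi$ removes the term $\hat\beta a_0$, so $|\vartheta|_s\le(1+o(1))BL$. Also $\|f-P_{\mathcal L}f-\vartheta\|\le CBD^{-t}\le C\mu$.

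The sample means in $f^0$ have expectations $\sum_r\int\psi_r^2(f_r-\hat f_r)\varphi_{lr}$ and variances $\prec1/n$. There are $k+D\le n^{1-c}$ of them. By (23), $\|f^0-P_{\mathcal L}f\|\le n^{-c}$ w.h.p.

From now on we condition on the reserved sample and on these events. We then have
$$y=\tilde A\vartheta+\varepsilon+\varepsilon',\qquad E\varepsilon_i'^2\le C\mu^2. \tag{25}$$

**Step 3.2 Separating the two sources of information.** W.h.p. every cube contains at least $n_1$ observations. On a cube, $\check a_r=\xi_r+\bar a_r$. Here $\xi_r$ is half the logarithm of the mean of the $n_1$ undistorted squares, and
$$\bar a_r=\tfrac12\log\sum_i\pi_ie^{2a_r(U_i)},\qquad \pi_i=X_{ir}^2\Big/\sum_{i'}X_{i'r}^2 .$$
We have $|\bar a_r-a_r(u)|\le C\sum_i\pi_i|a_r(U_i)-a_r(u)|$. Put $s'=\min(s,1)$. The Poincaré inequality, interpolation and (23) give
$$(E\|\bar a_r-a_r\|^2)^{1/2}\le Cn^{-s'/(2d)}|a_r|_{s'}\prec n^{-s'/(2d)}\delta^{1-s'/s}\le n^{-c}\delta .$$
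The last inequality uses $s>d/2$. By (24), w.h.p.
$$z=\vartheta+\zeta+\zeta',\qquad \zeta_j=-\Pi(\hat\beta\circ\langle\xi,e_j\rangle),\qquad \|\zeta'\|\le n^{-c}B\delta. \tag{26}$$

The values of the $\xi_r$ on the cubes are independent and identically distributed. They have variance $(1+o(1))/(2n_1)$ and bounded kurtosis. Since $\int e_j=0$, it follows that $E\zeta_j=0$ and
$$E\|\zeta_j\|^2\le(1+o(1))\frac{B^2}{2n}=(1+o(1))kv_* . \tag{27}$$

The vector $\zeta$ is dependent on the design. To remove this dependence, rescale each of the Gaussian $n_1$-vectors above to an independent length with the $\chi_{n_1}$ distribution. Leave the other entries unchanged, and call the resulting array $X'$. On the exceptional event that some cube has too few observations, draw $\xi$ independently and put $X'=X$.

The length and direction of a standard Gaussian vector are independent. Hence $X'$ is standard Gaussian, and $X',U,\varepsilon,\xi$ are independent. Moreover, $\max|\tilde X_{ir}-X'_{ir}|\le n^{-c}$ w.h.p., and these differences have independent symmetric signs. Let $A$ be the matrix built from $X'$ in the same way as $\tilde A$. Lemma 3 gives, w.h.p.,
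$$\|\tilde A-A\|^2\le n^{-c}(kD+n). \tag{28}$$

**Step 3.3 Reduction to Lemma 2.** By (9) and (10), $\sigma_1^2\ge\sigma^2+c$. Equation (11) holds with our $\omega$ and with $\bar G_j=\bar v(1-\tilde h_j)$. The other conditions of Lemma 2 follow from Lemma 1(b). Put
$$x=V\{\Omega(\vartheta-\vartheta^\circ)-\zeta/v_*\}.$$
We have $\|V\Omega\|\le1$ and $\|\vartheta-\vartheta^\circ\|\le C\nu+CB/(\mu M^t)\prec1$. Together with (27), this gives $\|x\|\prec1$.

By (25) and (26),
$$\vartheta-\hat\vartheta=\big(\tilde GV^{-1}x-\tilde G\tilde A^\top\varepsilon/\sigma_1^2\big)-\tilde G\zeta'/v_*-\tilde G\tilde A^\top\varepsilon'/\sigma_1^2 .$$
The last term is $O_P(\sqrt\mu)$, because $\|\tilde G\tilde A^\top\|/\sigma_1^2\le\|V\|^{1/2}/\sigma_1\le C(n\mu)^{-1/2}$. The middle term is $\prec n^{-c}(\bar v/v_*)B\delta$. It is negligible because
$$(\bar v/v_*)B\delta=(2n/N)Bn^{-\gamma/2}\le CBN^{-\gamma/2}\le C .$$

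For the first term, put $Q=\tilde AV^{1/2}/\sigma_1$. That term equals
$$V^{1/2}(I+Q^\top Q)^{-1}(V^{-1/2}x-Q^\top\varepsilon/\sigma_1).$$
Up to sign, $(I+Q^\top Q)^{-1}$ and $(I+Q^\top Q)^{-1}Q^\top$ are blocks of the inverse of $\begin{pmatrix}I&Q^\top\\-Q&I\end{pmatrix}$. This inverse has norm at most one, so both blocks are 1-Lipschitz in $Q$. By (28), replacing $\tilde A$ by $A$ changes the first term by $O_P(n^{-c})$.

We may now apply Lemma 2(b) conditionally on $\xi$. It gives
$$\sigma_1^2+\|\vartheta-\hat\vartheta\|^2\le\omega+\chi\,\Xi+o_P(1),\qquad \chi\le C,$$
where
$$\Xi=\sum_j\Big\|\tilde h_j(\vartheta_j-\vartheta_j^\circ)-\frac{\bar G_j\zeta_j}{v_*}\Big\|^2-k\bar v\sum_j\tilde h_j(1-\tilde h_j)-\frac k{v_*}\sum_j\bar G_j^2 .$$

**Step 3.4 Pinsker's inequality.** By the definitions of $\tilde h_j$ and $\vartheta^\circ$, and by (9),
$$\sum_j\tilde h_j^2\|\vartheta_j-\vartheta_j^\circ\|^2\le C\mu^2\nu^2+\frac{|\vartheta|_s^2}{(wM^t)^2}\le k\bar v\sum_j\tilde h_j(1-\tilde h_j)+o(1).$$
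Since $k\sum_j\bar G_j^2/v_*\le\omega$, inequality (27) now gives $E\Xi\le o(1)$.

The vector $(\bar G_j\zeta_j/v_*)_j$ is a linear image of the standardized values of $\xi$. The squared operator norm of this map is at most $C(\bar v/v_*)^2B^2/n\le Ck\bar v\le C/M$, and its Frobenius norm is bounded. Bounded kurtosis then gives $\operatorname{Var}\Xi=O(1/M)$. We conclude that
$$\sigma^2+\|\vartheta-\hat\vartheta\|^2\le\omega+o_P(1). \tag{29}$$

**Step 3.5 The final test.** Given the training data, the residuals in a held-out fold are independent. By (23), (25) and (29), their second moment is at most $\omega+o_P(1)$.

The function $f^0+\hat\vartheta$ is spanned by $1,e_1,\dots,e_D$. Since $t>1/2$,
$$\sup_u\|f-f^0-\hat\vartheta\|^2(u)\le CD\|f-f^0-\hat\vartheta\|^2+CB^2D^{1-2t}=O_P(D).$$
The fourth moment of a residual is therefore $O_P(D)=o_P(n)$. By Chebyshev's inequality, the mean of $\hat\varepsilon_i^2$ over all folds is at most $\omega+o(1)$ w.h.p. We work on this event, and $n$ again denotes the full sample size.

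For $r\notin S$, column $r$ of the folds is not used in any residual. Thus $\check\beta_r$ is conditionally centred Gaussian, with variance at most $(1+o(1))\omega/n$. It is selected with probability at most $2(k/p)^{1+\eta'}$. The expected number of false selections is at most $2k(k/p)^{\eta'}$.

For $r\in S\setminus T$, write $\hat\varepsilon_i=\beta_r\phi(U_i)X_{ir}+\hat\varepsilon_i^{(r)}$. The first part contributes $(1+o(1))\beta_r$ to $\check\beta_r$, w.h.p. uniformly over $r\in S$.

Within each fold, column $r$ is independent of the $\hat\varepsilon_i^{(r)}$ and the $U_i$. By (22), w.h.p. $\sum_i(\hat\varepsilon_i^{(r)})^2\le Cn\omega$ for all these $r$. So the second part contributes a sum of $F$ terms, each conditionally centred Gaussian with variance $O(\omega/n)$.

For small $\eta'$ and large $F$, the signal $b\ge(1+\eta)b_*$ exceeds the threshold by at least $\eta b_*/2$. A union bound over the folds shows that $r$ is missed with probability at most $C(k/p)^c$.

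Thus, on an event of probability tending to one, the expected number of errors is at most $Ck(k/p)^c$. This is $o(k)$, and it tends to zero when $\log n=o(\log p)$. ∎
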